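# The Optimal Function for Trajectory Fitting in SPDEs Driven by Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trajectory fitting estimator (TFE) for the drift of a diagonalizable parabolic SPDE is built by applying Itô's formula to a function $F$ of each of the first $N$ Fourier modes. Cialenco, Gong and Huang studied $F(x)=x^2$. We determine the best choice of $F$. Among all functions whose derivative is square integrable under every centered Gaussian law, the asymptotic worst-case risk is minimized by a power $|x|^{p^*}$ with $1/2<p^*<2$, whenever a finite risk is possible. For the heat equation on an interval with space-time white noise, $p^*\approx1.31$. This choice attains the rate $N^{3/2}$ of the maximum likelihood estimator, which $x^2$ misses, with about $1.52$ times its variance. We also find necessary and sufficient conditions for some $F$ to be consistent, to be rate optimal, and to be rate optimal without a bias correction.

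**Keywords:** stochastic partial differential equations, trajectory fitting estimator, efficiency bound, asymptotic bias, Pólya peaks.

**MSC2020:** 60H15, 62M05, 62F12.

## 1. Introduction

We consider the estimation of a drift coefficient in a linear parabolic SPDE with additive noise. The data are the first $N$ Fourier modes of one solution on a fixed interval $[0,T]$, and $N\to\infty$. In this setting the maximum likelihood estimator (MLE) is asymptotically normal and efficient, by the work of Huebner and Rozovskii [HR95]; see [C18] for a survey. Cialenco, Gong and Huang [CGH18] adapted the trajectory fitting method of Kutoyants [K91, K04] to these equations. One chooses a function $F$, removes the martingale from Itô's formula for $F$ of each mode, and fits what remains to the data by least squares. They proved consistency and asymptotic normality for $F(x)=x^2$ under conditions on the spectrum. Their normality condition excludes the heat equation on an interval. In higher dimensions the bias can dominate the fluctuations, as was pointed out by Kříž [Kr20], whose weighted minimum contrast estimator has neither defect. Weights depending on the mode are also used for nonlinear equations in [CG11, PS20].

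Are these defects due to the method or to the choice of $F$, and which $F$ is best? The question appears not to have been studied. The modes have amplitudes tending to zero, so each of them sees $F$ at a different scale. A single function must therefore have a good shape at every scale and also give the scales the right relative weights. These two demands conflict, and we find the exact optimum.

For the equation with drift $-\theta(-\Delta)^\beta u$ in dimension $d$, and noise smoothed by $(-\Delta)^{-\gamma/2}$, the resulting thresholds are as follows.

| Property | Holds for $x^2$ if | Holds for some $F$ if and only if |
|---|---|---|
| Consistency | $4\gamma\le d$ [CGH18] | $\gamma<3\beta+d$ |
| Rate of the MLE after centering | $2\beta+8\gamma<d$ [CGH18] | $\gamma<2\beta+d/2$ |
| Rate of the MLE without centering | never | $\gamma<2\beta+d/2$ and $d\le2\beta$ |

The main result is the sharp constant in the second row. The lower bound concerns the actual risk of the estimator, and it assumes no symmetry, monotonicity or regular variation of $F$. We magnify $F$ along a sequence of scales chosen in the manner of Pólya peaks [DS72]. A limit experiment argument in the spirit of Le Cam (see [vdV98]) then gives a deterministic inequality between Gaussian integrals of the magnified function. We show that powers are extremal for it, using the fact that $|x|^{2-p}$ is a Bernstein function of $x^2$. For linear convolution inequalities, a similar role of powers is classical [DS76].

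Section 2 describes the model and the estimators. Section 3 treats consistency (Theorem 3.4), asymptotic normality (Theorem 3.5) and optimality (Theorem 3.6). Section 4 gives two examples. The estimates for a single mode are proved in the Appendix.

## 2. Setup of the problem and some auxiliary results

On a separable Hilbert space, consider
$$du(t)+(\theta\mathcal A_1+\mathcal A_0)u(t)\,dt=\sum_{k\ge1}\sigma_k\mathsf h_k\,dw_k(t).$$
The $w_k$ are independent standard Brownian motions, the $\sigma_k>0$ are known, and $\theta$ lies in a compact interval $\Theta$ with nonempty interior. We make four assumptions throughout.

(i) The $\mathsf h_k$ form an orthonormal basis, with $\mathcal A_1\mathsf h_k=\nu_k\mathsf h_k$ and $\mathcal A_0\mathsf h_k=\rho_k\mathsf h_k$. Moreover $\nu_k>0$, and $\mu_k(\theta):=\theta\nu_k+\rho_k>0$ on $\Theta$.

(ii) Put $s_k(\theta):=\sigma_k/\sqrt{2\mu_k(\theta)}$. The sequences $k^{-a}\nu_k$, $k^{-b}\mu_k(\theta)$ and $k^{c}s_k(\theta)$ converge uniformly on $\Theta$ to positive limits, where $0\le a\le b$ and $0<b\le2c$.

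(iii) $\kappa:=2a-b+1>0$.

(iv) The solution is stationary.

Thus the modes are independent Ornstein–Uhlenbeck processes,
$$du_k=-\mu_k(\theta)u_k\,dt+\sigma_k\,dw_k,\qquad u_k(0)\sim\mathcal N(0,s_k^2(\theta)).$$
The inequality $b\le 2c$ says that $\sigma_k$ is bounded. We use stationarity in place of the deterministic initial value of [CGH18], so that the information in the data is determined by the equation alone. To leading order, the Fisher information is
$$I_N(\theta):=\frac T2\sum_{k\le N}\frac{\nu_k^2}{\mu_k(\theta)}\asymp N^\kappa .$$

Let $\mathbb P^n_\theta$ be the law of the first $n$ modes. Girsanov's theorem and the Gaussian initial laws bound the Kullback–Leibler divergence:
$$\mathrm{KL}(\mathbb P^n_{\theta'}\,|\,\mathbb P^n_\theta)\le C(\theta'-\theta)^2I_n(\theta).\tag{2.1}$$
Suppose that $\theta'-\theta=O(I_N^{-1/2})$. Then $\mathbb P^N_{\theta'}$ is contiguous to $\mathbb P^N_\theta$, and their total variation distance stays away from $1$. If also $n/N\to0$, the total variation distance between $\mathbb P^n_{\theta'}$ and $\mathbb P^n_\theta$ tends to $0$.

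### 2.1 Trajectory Fitting Estimators

Let $\zeta$ be a standard normal variable, with density $\phi$. Call $F:\mathbb R\to\mathbb R$ *admissible* if it is nonconstant and locally absolutely continuous, and $f:=F'$ satisfies $\mathbb Ef^2(s\zeta)<\infty$ for all $s>0$. The power $F_p(x):=|x|^p$ is admissible exactly when $p>1/2$.

The Itô correction
$$C_k(t):=F(u_k(t))-F(u_k(0))-\int_0^tf(u_k)\,du_k$$
is observable. If $f$ is locally absolutely continuous, as it is for $F_p$ with $p>1$, then $C_k(t)=\frac12\sigma_k^2\int_0^tF''(u_k)\,dr$, so no stochastic integral is needed. In general $C_k$ is half a quadratic covariation [FPS95], although we will not use this. Put
$$R_k(t):=\int_0^tu_kf(u_k)\,dr,\qquad V_k(t;y):=F(u_k(0))+C_k(t)-\mu_k(y)R_k(t).$$
The TFE associated with $F$ is
$$\widetilde\theta_N:=\operatorname*{arg\,min}_{y\in\mathbb R}\sum_{k\le N}\int_0^T\big(F(u_k(t))-V_k(t;y)\big)^2dt .$$
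Explicitly, $\widetilde\theta_N=y-Y_N(y)/D_N$ for any $y$, where
$$Y_N(y):=\sum_{k\le N}\nu_k\int_0^T\big(F(u_k)-V_k(\cdot\,;y)\big)R_k\,dt,\qquad D_N:=\sum_{k\le N}\nu_k^2Z_k,\qquad Z_k:=\int_0^TR_k^2\,dt .$$
We set $\widetilde\theta_N=\infty$ if $D_N=0$. For $F=F_2$ this is the estimator of [CGH18].

## 3. Main results

Let $\theta$ be the true parameter, and set
$$M_k(t):=\sigma_k\int_0^tf(u_k)\,dw_k,\qquad A_k:=\int_0^TM_kR_k\,dt,\qquad U_N:=\sum_{k\le N}\nu_kA_k .$$
Since $F(u_k)-V_k(\cdot\,;y)=M_k+(y-\theta)\nu_kR_k$, we have
$$Y_N(y)=U_N+(y-\theta)D_N,\qquad\widetilde\theta_N-\theta=-U_N/D_N.\tag{3.1}$$

Four functions describe $F$ at scale $s$. With $J(x):=\int_0^xyf(y)\,dy$, they are
$$m(s):=\mathbb E[s\zeta f(s\zeta)],\quad v(s):=s^2\,\mathbb Ef^2(s\zeta),\quad W(s):=s^{-2}\operatorname{Var}J(s\zeta),\quad\Phi(s):=\operatorname{Var}F(s\zeta).$$
We write $m_k,v_k,W_k$ for the values at $s_k$, and put $\hat v_k:=v(5s_k)$ and $\hat W_k:=W(5s_k)$. The next two results are proved in the Appendix. Their constants do not depend on $F$, $k$ or $\theta$.

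**Lemma 3.1.** *The functions $v(s)/s$ and $s^4W(s)$ are positive and nondecreasing in $s$, and log-convex as functions of $s^{-2}$. Moreover,*
$$m^2\le v,\qquad m^2\le W\le4v,\qquad m^2/2\le\Phi\le v,$$
$$|sm'(s)|^2+|sv'(s)|+|s\Phi'(s)|+|s^2\Phi''(s)|\le Cv(5s).$$

Replacing $R_k(t)$ by its mean $m_kt$ in $A_k$ gives
$$L_k:=\frac{m_k}2\int_0^T(T^2-t^2)\,dM_k(t),\qquad\operatorname{Var}L_k=c_T\mu_km_k^2v_k,\qquad c_T:=\frac{4T^5}{15}.$$

**Proposition 3.2.** *Let $F$ be admissible.*

(a) $\sup_{t\le T}\|\langle M_k\rangle_t-2\mu_kv_kt\|_4\le C\mu_k^{1/2}\hat v_k$.

(b) $\|A_k-L_k\|_4\le C(\hat v_k\hat W_k)^{1/2}$ *and* $\|Z_k-m_k^2T^3/3\|_4\le C\big(|m_k|(\hat W_k/\mu_k)^{1/2}+\hat W_k/\mu_k\big)$.

(c) *The mean $\alpha_k(\theta):=\mathbb E_\theta A_k$ satisfies*
$$\big|\alpha_k-\tfrac12T^2s_k\Phi'(s_k)\big|\le C\hat v_k/\mu_k,\qquad|\alpha_k'(\theta)|\le C(\nu_k/\mu_k)(\hat v_k\hat W_k)^{1/2}.$$

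(d) *For each $K$ there is $\delta>0$ such that $\operatorname{Var}A_k\ge\delta v_kW_k$ whenever $\hat v_k\le Kv_k$, $\hat W_k\le KW_k$ and $\mu_k\ge1/\delta$.*

(e) *$A_k$ is not almost surely constant.*

**Remark 3.3.** For a sequence of finite sets of modes, let $Q:=\sum\nu_k^2\mu_km_k^2v_k>0$, and suppose that $\sum\nu_k^2\mu_k^{1/2}m_k^2\hat v_k=o(Q)$. The sum $\sum\nu_kL_k$ is the terminal value of a continuous martingale. By (a) and an integration by parts in $t$, its bracket is $c_TQ(1+o_{\mathbb P}(1))$. The martingale central limit theorem then gives $(c_TQ)^{-1/2}\sum\nu_kL_k\Rightarrow\mathcal N(0,1)$.

### 3.1 The Consistency of TFE

Put $q=q(p):=2a+1-2cp$ and $\omega_p:=\mathbb E|\zeta|^p$.

**Theorem 3.4 (Consistency).** *Assume that $a>0$.*

1. *If $c<2a+1$, then there are $p>1/2$ with $q(p)>0$. For each of them, the TFE based on $F_p$ converges to $\theta$ in probability.*
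2. *If $c\ge2a+1$, then there is no admissible $F$ and no $\theta\in\Theta$ for which $\widetilde\theta_N\to\theta$ in $\mathbb P_\theta$-probability.*

*Proof.* For $F_p$ we have $m(s)=p\omega_ps^p$ and $v(s)=p^2\omega_{2p-2}s^{2p}$, while $W$ and $\Phi$ are multiples of $s^{2p}$. The terms of
$$S_N:=\sum_{k\le N}\nu_k^2m_k^2,\qquad Q_N:=\sum_{k\le N}\nu_k^2\mu_km_k^2v_k$$
have orders $k^{q-1}$ and $k^{2q-\kappa-1}$, respectively. If $q>0$, Proposition 3.2(b) gives, for any $a\ge0$ and uniformly in $\theta$,
$$\mathbb ED_N\sim\tfrac13T^3S_N,\qquad\operatorname{Var}D_N\le C\sum_{k\le N}\frac{\nu_k^2}{\mu_k^2}k^{2q-\kappa-1},\qquad\operatorname{Var}U_N\le CQ_N,\tag{3.2}$$
$$|\mathbb EU_N|/\mathbb ED_N\le CN^{-q}\sum_{k\le N}k^{q-a-1}.\tag{3.3}$$
Both variances are $o(S_N^2)$, and (3.3) tends to zero when $a>0$. This proves part 1.

Now let $c\ge2a+1$, so that $\nu_k^2\le C/(ks_k)$. By the Cauchy–Schwarz inequality, $m^2(s)\le\int|y|f^2(y)\phi(y/s)\,dy$. Hence, with $s_*:=\max_ks_k$,
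$$\sum_k\nu_k^2m_k^2\le C\int f^2(y)\sum_k\frac{|y|}{ks_k}\phi\Big(\frac y{s_k}\Big)dy\le C\int f^2(y)\phi\Big(\frac y{2s_*}\Big)dy<\infty .$$
Lemma 3.1 gives $\hat W_k\le Cs_k$, so $\sum_k\nu_k^2\hat W_k/\mu_k<\infty$ as well. Thus $\sup_ND_N<\infty$ almost surely. Consistency would then force $U_N\to0$ in probability. By independence, the characteristic function of $A_1$ would have modulus one everywhere, contrary to Proposition 3.2(e). ∎

### 3.2 The Asymptotic Normality of TFE

As in [CGH18], the limit theorem requires a bias term. A *centering* is a sequence of functions $e_N:\Theta\to\mathbb R$ whose Lipschitz constants tend to zero and which satisfy $N^{a-b}\sup|e_N|\to0$.

A centering can be implemented without knowing $\theta$. Extend $e_N$ by constants outside $\Theta$, and solve $\check\theta_N-e_N(\check\theta_N)=\widetilde\theta_N$. Then $\check\theta_N-\theta=(1+o(1))(\widetilde\theta_N-\theta+e_N(\theta))$.

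Let $\bar p:=(2a+b+1)/(4c)$, so that $2q(p)-\kappa=4c(\bar p-p)$. For $1/2<p<\bar p$, define
$$\Psi(p):=\frac65\cdot\frac1{\eta(p)}\cdot\frac{q(p)^2}{\kappa\,(2q(p)-\kappa)},\qquad\eta(p):=\frac{\omega_p^2}{\omega_{2p-2}}=\frac{2\,\Gamma(\frac{p+1}2)^2}{\sqrt\pi\,\Gamma(p-\frac12)}.$$

**Theorem 3.5 (Asymptotic normality).** *Let $F=F_p$ with $1/2<p<\bar p$. Then $e_N(\theta):=\mathbb E_\theta U_N/\mathbb E_\theta D_N$ is a centering and, uniformly on $\Theta$,*
$$\sqrt{I_N(\theta)}\,\big(\widetilde\theta_N-\theta+e_N(\theta)\big)\Rightarrow\mathcal N(0,\Psi(p)).$$
*The sequence $\sup_\Theta\sqrt{I_N}\,|e_N|$ tends to zero if $b>1$, and is bounded if $b=1$.*

*Proof.* All the estimates below are uniform in $\theta$. Since $q>\kappa/2$ and $\kappa/2-a=(1-b)/2$, the last assertion follows from (3.3). The same bound gives the following alternative: if $a>0$, then $e_N\to0$ and $\nu_k/\mu_k$ is bounded; if $a=0$, then $e_N$ is bounded and $\nu_k/\mu_k\to0$.

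By scaling, $\mathbb EZ_k=s_k^{2p}\mu_k^{-3}\int_0^{\mu_kT}z(\tau)\,d\tau$ for a fixed continuous function with $0\le z(\tau)\le C\tau^2$. Hence $|\partial_\theta\mathbb EZ_k|\le C(\nu_k/\mu_k)s_k^{2p}$. Together with Proposition 3.2(c) and the alternative above, this yields
$$|e_N'|\le\frac C{S_N}\sum_{k\le N}\nu_k^2m_k^2\,\frac{1+|e_N|\nu_k}{\mu_k}\to0 .$$
So $(e_N)$ is a centering.

By (3.1),
$$-D_N(\widetilde\theta_N-\theta+e_N)=\sum_{k\le N}\nu_kL_k+\sum_{k\le N}\nu_k(A_k-L_k-\alpha_k)-e_N(D_N-\mathbb ED_N).$$
Here $Q_N\to\infty$. The second sum has variance $o(Q_N)$ by Proposition 3.2(b). So does the last term, by (3.2) and the same alternative. Remark 3.3 applies to the first sum, and $D_N/S_N\to T^3/3$ in probability. The limiting variance is therefore
$$\lim\frac{9c_TI_NQ_N}{T^6S_N^2}=\frac65\lim\frac{Q_N}{S_N^2}\sum_{k\le N}\frac{\nu_k^2}{\mu_k}=\Psi(p).\qquad∎$$

Each factor of $\Psi$ has a meaning. The factor $6/5$ is the familiar cost of fitting a linear trend by least squares when the errors form a random walk [DP88]. The factor $1/\eta(p)$ is the loss within one mode. It decreases up to $p=2$, where it equals $1$, and then increases. The last factor is the loss from the weighting of the modes. It decreases up to $p_0:=b/(2c)\le1$, where it equals $1$, and then increases.

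If $\bar p>1/2$, then $\Psi$ tends to infinity at both ends of $(1/2,\bar p)$, and all its critical points lie in $(p_0,2)$. There the logarithms of both nonconstant factors are strictly convex, because $p-\frac12<\frac{p+1}2$ and $2q-\kappa<q$. Hence $\Psi$ has a unique minimizer $p^*$, and $p_0<p^*<2$.

### 3.3 The Optimality of Power Functions

For an admissible $F$ and a centering $e=(e_N)$, define
$$\mathcal R(F,e):=\lim_{K\to\infty}\limsup_{N\to\infty}\sup_{\theta\in\Theta}\mathbb E_\theta\Big[K\wedge I_N(\theta)\big(\widetilde\theta_N-\theta+e_N(\theta)\big)^2\Big],\qquad\mathcal R(F):=\inf_e\mathcal R(F,e).$$
An efficient estimator has risk $1$ on this scale. A lower bound for this truncated risk is also a lower bound for the untruncated one.

**Theorem 3.6 (Optimal function).**

1. *If $\bar p>1/2$, then $\mathcal R(F)\ge\Psi(p^*)$ for every admissible $F$, with equality for $F(x)=|x|^{p^*}$.*
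2. *If $\bar p\le1/2$, then $\mathcal R(F)=\infty$ for every admissible $F$.*
3. *An admissible $F$ with $\mathcal R(F,0)<\infty$ exists if and only if $\bar p>1/2$ and $b\ge1$. If $\bar p>1/2$ and $b>1$, then $\mathcal R(F_{p^*},0)=\Psi(p^*)$.*

The proof rests on two propositions. The first turns a bound on the risk into a deterministic inequality.

**Proposition 3.7.** *Suppose that $\varrho:=\mathcal R(F,e)<\infty$, and fix $\theta$ in the interior of $\Theta$. There are $N_j\to\infty$ such that, with $r_j:=s_{N_j}(\theta)$,*
$$\frac{m(rr_j)}{\sqrt{v(r_j)}}\to m_\infty(r),\qquad\frac{v(rr_j)}{v(r_j)}\to v_\infty(r)>0,\qquad\frac{\Phi(rr_j)}{v(r_j)}\to\Phi_\infty(r)$$
*locally uniformly in $r>0$, the last together with its derivative. For every $t>0$, the integrals*
$$\mathcal S(t):=\int_0^tz^{2a}m_\infty^2(z^{-c})\,dz,\qquad\mathcal Q(t):=\int_0^tz^{2a+b}(m_\infty^2v_\infty)(z^{-c})\,dz$$
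*are positive and finite, and*
$$\frac65\,\frac{t^\kappa}\kappa\,\mathcal Q(t)\le\varrho\,\mathcal S(t)^2.\tag{3.4}$$
*Moreover, $D_{\lfloor tN_j\rfloor}=O_{\mathbb P}(N_j\nu_{N_j}^2v_{N_j})$ under $\mathbb P_\theta$.*

*Proof.* Write $I=I_N(\theta)$ and $\theta_x:=\theta+xI^{-1/2}$, and let $\mathbb P_x,\mathbb E_x$ refer to $\theta_x$. Put $\vartheta:=\theta-e_N(\theta)$ and $\Xi_N:=\sqrt I(\widetilde\theta_N-\vartheta)$. The Lipschitz constants of $e_N$ tend to zero and $I_N(\theta_x)\sim I$. Therefore
$$\limsup_N\mathbb E_x\big[K\wedge(\Xi_N-x)^2\big]\le\varrho\qquad\text{for all }x\in\mathbb R,\ K>0.\tag{3.5}$$

*Step 1: choice of the scales.* Suppose that $W(s)$ decays faster than every power as $s\to0$. By Lemma 3.1 and Proposition 3.2(b), $\mathbb E|A_k|+\mathbb EZ_k$ then decays faster than every power of $1/k$. By (3.5), $\mathbb P_0(D_N=0)\to0$. As $D_N$ is nondecreasing, $1/D_N=O_{\mathbb P}(1)$.

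It follows that $\sqrt I(\widetilde\theta_N-\widetilde\theta_{\lfloor\sqrt N\rfloor})\to0$ in $\mathbb P_0$-probability and, by contiguity, in $\mathbb P_x$-probability. But the laws of $\widetilde\theta_{\lfloor\sqrt N\rfloor}$ under $\mathbb P_0$ and $\mathbb P_x$ merge in total variation. This contradicts (3.5) for large $x$.

Since $v\ge W/4$, the function $s^{-C_0}\cdot(v(s)/s)\cdot s^4W(s)$ is thus unbounded near zero for some $C_0$. Choose $r_j\to0$ so that its maximum over $[r_j,1]$ is attained at $r_j$. Both $v(s)/s$ and $s^4W(s)$ are nondecreasing, so each grows by a factor of at most $r^{C_0}$ between $r_j$ and $rr_j$, for $1\le r\le1/r_j$. For $r<1$, log-convexity then bounds the corresponding ratios below by $e^{-C/r^2}$. Hence
$$v(rr_j)\asymp v(r_j),\qquad W(rr_j)\asymp W(r_j),\qquad\text{locally uniformly in }r>0.\tag{3.6}$$
This remains true if $r_j$ is replaced by a number $s_{N_j}(\theta)\sim r_j$. Lemma 3.1 and the Arzelà–Ascoli theorem give the three limits along a subsequence.

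*Step 2: estimates for the high modes.* Fix $t>0$ and let $N=\lfloor tN_j\rfloor$. From now on, limits are taken as $j\to\infty$. Write $\nu,\mu,v,W$ for $\nu_N,\mu_N,v_N,W_N$ at the parameter $\theta$, so that $I\asymp N\nu^2/\mu$. Put
$$\epsilon:=\mu^{-1/2}+(\nu/\mu)\sup|e_N|\to0,\qquad\Sigma:=\nu\sqrt{NvW}.$$
By (3.6), we can let $n/N\to0$ so slowly that the ratios
$$\nu_k/\nu,\quad\mu_k/\mu,\quad v_k/v,\quad\hat v_k/v,\quad W_k/W,\quad\hat W_k/W$$
and their inverses are at most $\log(1/\epsilon)$, for $n<k\le N$ and all parameters in $\Theta$. For $k\ge N/2$ they are bounded. The letter $\Lambda$ denotes a fixed power of $\log(1/\epsilon)$, which may change from line to line. Thus $\Lambda\epsilon\to0$ and $\Lambda/N\to0$.

Let $Y:=Y_N-Y_n$, $D:=D_N-D_n$ and $U:=U_N-U_n$. Set
$$S_x:=\sum_{n<k\le N}\nu_k^2m_k^2,\qquad Q_x:=\sum_{n<k\le N}\nu_k^2\mu_km_k^2v_k,$$
both evaluated at $\theta_x$, and abbreviate $S=S_0$, $Q=Q_0$. Under $\mathbb P_x$, the variables $A_k$, $L_k$ and $U$ are formed with the true parameter $\theta_x$. Let $\mathsf s_x$ be the standard deviation of $U$. Proposition 3.2(d), applied for $k\ge N/2$, and Proposition 3.2(b) give
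$$\mathsf s_x\ge\Sigma/C,\qquad|\mathsf s_x-\sqrt{c_TQ_x}|\le\Lambda\Sigma.\tag{3.7}$$

By Proposition 3.2(a) and the Burkholder–Davis–Gundy (BDG) inequality, $\|L_k\|_4\le C\|L_k\|_2$ for $n<k\le N$ and large $j$. Part (b) and $W\le4v$ then give
$$\|A_k-\mathbb E_xA_k\|_4\le C\operatorname{sd}_x(A_k)+\Lambda\sqrt{vW},\qquad\|Z_k-\mathbb E_xZ_k\|_4\le\frac\Lambda\mu\big(\operatorname{sd}_x(A_k)+\sqrt{vW}\big).$$
Independent centered variables satisfy $\mathbb E(\sum\xi_k)^4\le3(\sum\mathbb E\xi_k^2)^2+\sum\mathbb E\xi_k^4$. Since $\Lambda N\nu^4v^2W^2=o(\Sigma^4)$, we obtain
$$\|U-\mathbb E_xU\|_4\le C_1\mathsf s_x,\qquad\|D-\mathbb E_xD\|_4\le\Lambda(\nu/\mu)\,\mathsf s_x\tag{3.8}$$
for large $j$, with $C_1$ independent of $x$.

Let $y=\vartheta+O(I^{-1/2})$. Then $|y-\theta_x|\,\nu/\mu=O(\epsilon)$, so (3.1) and (3.8) give
$$\big\|(Y(y)-\mathbb E_xY(y))-(U-\mathbb E_xU)\big\|_4=o(\mathsf s_x).\tag{3.9}$$
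Also by (3.1),
$$\mathbb E_0Y(y)-\mathbb E_xY(y)=\frac{x\,\mathbb E_0D}{\sqrt I}+\sum_{n<k\le N}\nu_k\big(\alpha_k(\theta)-\alpha_k(\theta_x)\big)+(y-\theta_x)(\mathbb E_0D-\mathbb E_xD).$$
The sum is $O(\Lambda\mu^{-1/2}\Sigma)$ by Proposition 3.2(c). The total variation distance between the two laws of $D$ stays away from $1$, so Chebyshev's inequality gives $|\mathbb E_0D-\mathbb E_xD|=O(\operatorname{sd}_0D+\operatorname{sd}_xD)$. Therefore
$$\mathbb E_0Y(y)-\mathbb E_xY(y)=xI^{-1/2}\,\mathbb E_0D+o(\mathsf s_0+\mathsf s_x).\tag{3.10}$$

*Step 3: the terms $L_k$ dominate.* Take $x>0$ and $y=\vartheta+\frac x2I^{-1/2}$. By (3.5), $Y_N(y)=(y-\widetilde\theta_N)D_N$ is positive under $\mathbb P_0$ and negative under $\mathbb P_x$, each with probability at least $1-4\varrho/x^2-o(1)$.

Couple the two laws so that their first $n$ modes coincide with probability $1-o(1)$, and their remaining modes are independent. Let $Y$ and $Y'$ be the resulting copies of $Y(y)$ under $\mathbb P_0$ and $\mathbb P_x$. Then
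$$\mathbb P(Y-Y'>0)\ge1-8\varrho/x^2-o(1).$$
By (3.8) and (3.9), the kurtosis of $Y-Y'$ is eventually bounded by a constant independent of $x$. Apply the Paley–Zygmund inequality to the negative part of the centered variable. It shows that $Y-Y'$ lies at least $c_1$ standard deviations below its mean with probability at least $c_1$, where $c_1>0$ does not depend on $x$.

Fix $x$ with $8\varrho/x^2<c_1$. The mean of $Y-Y'$ must then be at least $c_1$ standard deviations, and (3.10) gives $\mathsf s_0\le CI^{-1/2}\mathbb E_0D$. Now $\mathbb E_0D\le CS+\Lambda IW$ by Proposition 3.2(b), and $\Lambda\sqrt I\,W=o(\Sigma)$. Hence
$$\Sigma/C\le\mathsf s_0\le CS/\sqrt I.$$
It follows that $Q\ge\mu vS/\Lambda\ge\mu^{1/2}\Sigma^2/\Lambda$, so (3.7) gives $\mathsf s_0^2\sim c_TQ$. Using $Q\ge\mu vS/\Lambda$ once more, we arrive at
$$IQ\le CS^2,\qquad S\ge N\nu^2v/\Lambda,\qquad Q\ge N\nu^2\mu v^2/\Lambda.\tag{3.11}$$

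*Step 4: the sharp constant.* Passing from $\theta$ to $\theta_x$ changes $\mu_k$ and $s_k$ by a relative amount $O(\Lambda\epsilon)$. By Lemma 3.1, it changes $m_k^2$ and $v_k$ by $O(\Lambda\epsilon v)$. So (3.11) gives $S_x\sim S$ and $Q_x\sim Q$. With Proposition 3.2(b), it also gives $D/\bar D\to1$ in $L^1(\mathbb P_x)$, where $\bar D:=T^3S/3$.

Pass to any subsequence along which the bounded quantity
$$\frac{c_TIQ}{\bar D^2}=\frac{12}{5T}\frac{IQ}{S^2}$$
converges, and call the limit $\varsigma^2$. By (3.9), (3.10), Proposition 3.2(b) and Remark 3.3,
$$\mathcal G_N:=-\sqrt I\,\frac{Y(\vartheta)-\mathbb E_0Y(\vartheta)}{\bar D}\Rightarrow x+\varsigma\zeta\qquad\text{under }\mathbb P_x .$$
Moreover, $\Xi_N=(1+o_{\mathbb P}(1))(\xi_N+\pi_N\mathcal G_N)$, where
$$\xi_N:=-\sqrt I\,\frac{Y_n(\vartheta)+\mathbb E_0Y(\vartheta)}{D_n+\bar D},\qquad\pi_N:=\frac{\bar D}{D_n+\bar D}\in[0,1].$$
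The pair $(\xi_N,\pi_N)$ depends only on the first $n$ modes, so it is independent of $\mathcal G_N$. It is tight under $\mathbb P_0$ by (3.5). Along a further subsequence it has a limit $(\xi,\pi)$ in law, which by (2.1) is the same under every $\mathbb P_x$. Thus (3.5) becomes
$$\mathbb E\big(\xi+(\pi-1)x\big)^2+\varsigma^2\,\mathbb E\pi^2\le\varrho\qquad\text{for all }x.$$
Letting $x\to\infty$ shows that $\pi=1$ almost surely, and then $\varsigma^2\le\varrho$. As the subsequence was arbitrary,
$$\limsup\frac65\,\frac Q{S^2}\sum_{k\le N}\frac{\nu_k^2}{\mu_k}\le\varrho,\qquad D_N=O_{\mathbb P}(S).\tag{3.12}$$

*Step 5: passage to the integrals.* Let $0<\delta<1$. By the Cauchy–Schwarz inequality, $m_k^2\le v_k$ and (3.12),
$$\Big(\sum_{n<k\le\delta N}\nu_k^2m_k^2\Big)^2\le Q\sum_{k\le\delta N}\frac{\nu_k^2}{\mu_k}\le(\varrho\delta^\kappa+o(1))S^2 .$$
The parts of $S$ and $Q$ with $k>\delta N$ are Riemann sums. Letting $\delta\to0$, we find
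$$\frac S{N_j\nu_{N_j}^2v_{N_j}}\to\mathcal S(t)<\infty,\qquad\liminf\frac Q{N_j\nu_{N_j}^2\mu_{N_j}v_{N_j}^2}\ge\mathcal Q(t).$$
For a small fixed $\delta$, the modes $k>\delta N$ carry at least half of $S$, so $Q\ge\mu vS/C$. With $IQ\le CS^2$, this gives $S\ge N\nu^2v/C$. Hence $\mathcal S(t)>0$, and so $\mathcal Q(t)>0$. The remaining claims follow from (3.12). ∎

The second proposition shows that powers are extremal in (3.4).

**Proposition 3.8.** *In the situation of Proposition 3.7, $\bar p>1/2$ and $\varrho\ge\Psi(p^*)$.*

*Proof. Step 1: an exponent attached to $F$.* The function $H_\infty(r):=v_\infty(r)/r$ is nondecreasing. Put
$$\mathcal V(t):=t^{2a+1}v_\infty(t^{-c}),\qquad\mathcal E(t):=(m_\infty^2/v_\infty)(t^{-c})\le1 .$$
Then
$$t\mathcal S'=\mathcal E\mathcal V,\qquad t\mathcal Q'=t^{-\kappa}\mathcal E\mathcal V^2.\tag{3.13}$$
Fix $\delta\in(0,1)$ with $\varrho\delta^\kappa\le1/4$. The Cauchy–Schwarz inequality and (3.4) give $\mathcal S(\delta t)\le\mathcal S(t)/2$. Monotonicity of $H_\infty$ gives $\mathcal V(t)/C\le\mathcal V(z)\le C\mathcal V(\delta t)$ for $z\in[\delta t,t]$. Integrating (3.13) over this interval, we obtain
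$$\mathcal S(\delta t)\le\mathcal S(t)\le C\mathcal V(\delta t),\qquad\mathcal Q(t)\ge t^{-\kappa}\mathcal V(t)\mathcal S(t)/C .$$
Together with (3.4), these show that $\mathcal V\asymp\mathcal S$ and $\mathcal Q\asymp t^{-\kappa}\mathcal S^2$ on $(0,\infty)$.

Consequently, the nondecreasing function $\ell(y):=-\log H_\infty(e^{-cy})$ satisfies
$$\ell(y)=(2a+1-c)y-\log\mathcal S(e^y)+O(1).$$
In particular $\ell(y)\le C(1+y)$ for $y\ge0$. Choose $y_i\to\infty$ such that $\ell(y_i)/y_i$ converges, and write the limit as $c(2p-1)$ with $p\ge1/2$. Since $\mathcal S$ is nondecreasing, $\ell(y_i+y')-\ell(y_i)\le C(1+y')$ for $y'\ge0$. With $q=q(p)$, we have
$$y_i^{-1}\log\mathcal S(e^{y_i})\to q,\qquad y_i^{-1}\log\mathcal Q(e^{y_i})\to2q-\kappa.\tag{3.14}$$
As $\mathcal Q$ is nondecreasing, $q\ge\kappa/2>0$.

*Step 2: the average efficiency within a mode.* With $\eta(1/2):=0$, we claim that
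$$\limsup_i\frac1{y_i}\int_0^{y_i}\mathcal E(e^y)\,dy\le\eta(p\wedge2).\tag{3.15}$$
For $p\ge2$ this holds because $\eta(2)=1$. For $p<2$ we use the representation
$$|x|^{2-p}=\int_0^\infty(1-e^{-zx^2/2})\,\Pi(dz),\qquad\Pi(dz)=C_pz^{p/2-2}\,dz,$$
in which $C_p>0$ and $\int(1\wedge z)\,\Pi(dz)<\infty$.

Let $H(s):=v(s)/s=\int f^2(y)\phi(y/s)\,dy$. The Cauchy–Schwarz inequality gives $m^2(s)\le\omega_p\,s^2\,\mathbb E[|\zeta|^{2-p}f^2(s\zeta)]$. By the representation, this reads
$$\frac{m^2(s)}{v(s)}\le\omega_p\int_0^\infty\Big(1-\frac{H(s/\sqrt{1+z})}{H(s)}\Big)\Pi(dz).$$
At $s=rr_j$ with $r$ fixed, the integrand is $O(1\wedge z)$ uniformly in $j$, by Lemma 3.1 and (3.6). So the inequality passes to the limit. Writing $d_z:=\log(1+z)/(2c)$, we get
$$\mathcal E(e^y)\le\omega_p\int_0^\infty\big(1-e^{-(\ell(y+d_z)-\ell(y))}\big)\,\Pi(dz).$$

Since $\ell$ is nondecreasing,
$$\frac1{y_i}\int_0^{y_i}\big(\ell(y+d_z)-\ell(y)\big)\,dy\le d_z\,\frac{\ell(y_i+d_z)-\ell(0)}{y_i}\longrightarrow\big(p-\tfrac12\big)\log(1+z).$$
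For $z\le1$, the middle expression is $O(z)$ uniformly in $i$. By Jensen's inequality for the concave function $1-e^{-x}$ and dominated convergence, the left side of (3.15) is at most
$$\omega_p\int_0^\infty\big(1-(1+z)^{1/2-p}\big)\,\Pi(dz).$$
This vanishes if $p=1/2$. If $p>1/2$, then $(1+z)^{1/2-p}$ is the mean of $e^{-zx^2/2}$ under the density $|x|^{2p-2}\phi(x)/\omega_{2p-2}$. The integral is therefore the mean of $|x|^{2-p}$ under that density, which is $\omega_p/\omega_{2p-2}$. This proves (3.15).

*Step 3: conclusion.* By (3.13) and (3.4),
$$\Big(\frac{t\mathcal S'}{\mathcal S}\Big)^2=\mathcal E\cdot\frac{t^\kappa\mathcal Q}{\mathcal S^2}\cdot\frac{t\mathcal Q'}{\mathcal Q}\le\frac56\,\kappa\varrho\,\mathcal E\,\frac{t\mathcal Q'}{\mathcal Q}.$$
Take square roots, average over $y=\log t\in[0,y_i]$, and apply the Cauchy–Schwarz inequality. By (3.14) and (3.15),
$$q^2\le\tfrac56\,\kappa\varrho\,\eta(p\wedge2)\,(2q-\kappa).$$
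Since $q>0$, this forces $1/2<p<\bar p$. If $p\le2$, it says that $\varrho\ge\Psi(p)$. If $p>2$, it gives $\varrho\ge\Psi(2)$, because the last factor of $\Psi$ increases beyond $p_0$. ∎

*Proof of Theorem 3.6.* The upper bounds follow from Theorem 3.5. The lower bounds in parts 1 and 2 follow from Proposition 3.8. It remains to exclude $\mathcal R(F,0)<\infty$ when $b<1$.

Apply Proposition 3.7 with $e=0$. Let $0<t<t'$, $N=\lfloor tN_j\rfloor$ and $N'=\lfloor t'N_j\rfloor$, and write $\nu,\mu,v$ for the values at $N_j$. By (3.1), (3.5) and the bound on $D_N$, both $U_N$ and $U_{N'}$ are $O_{\mathbb P}(\nu v\sqrt{N\mu})$. By Proposition 3.2(b), the standard deviation of $U_{N'}-U_N$ obeys the same bound. Hence so does its mean, and since $b<1$,
$$\sum_{N<k\le N'}\nu_k\alpha_k=O(\nu v\sqrt{N\mu})=o(N\nu v).$$
Proposition 3.2(c) now gives $\int_t^{t'}z^{a-c}\Phi_\infty'(z^{-c})\,dz=0$ for all $t<t'$. So $\Phi_\infty$ is constant. By Lemma 3.1, $0\le\Phi_\infty(r)\le v_\infty(r)\le r$ for $r\le1$, so the constant is zero. Then $m_\infty^2\le2\Phi_\infty=0$, which contradicts $\mathcal S>0$. ∎

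**Remark 3.9.** For $F=F_p$, the limits in Proposition 3.7 are $v_\infty(r)=r^{2p}$ and $m_\infty^2=\eta(p)v_\infty$. Hence $\mathcal R(F_p)=\Psi(p)$ if $p<\bar p$, and $\mathcal R(F_p)=\infty$ if $p\ge\bar p$. Since $\bar p>2$ implies $b<1$, the uncentered quadratic TFE always has infinite risk.

**Remark 3.10.** Theorem 3.6 concerns the construction of [CGH18], in which one function serves all modes and all $N$. It does not bound weighted procedures such as that of [Kr20]. We have not treated the borderline case $\kappa=0$, nor found the best uncentered constant when $b=1$.

## 4. Examples

Let $\Delta$ be the Dirichlet Laplacian on a smooth bounded domain in $\mathbb R^d$, with eigenfunctions $\mathsf h_k$ and eigenvalues $-\lambda_k^2$. By Weyl's law, $k^{-1/d}\lambda_k$ has a positive limit.

**Example 4.1.** Let $\beta>0$, $\gamma\ge0$ and $\Theta\subset(0,\infty)$, and consider
$$du+\theta(-\Delta)^\beta u\,dt=\sigma\sum_k\lambda_k^{-\gamma}\mathsf h_k\,dw_k .$$
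Here $a=b=2\beta/d$ and $c=(\beta+\gamma)/d$, so that $\bar p=(6\beta+d)/(4\beta+4\gamma)$. Theorems 3.4 and 3.6 give the thresholds stated in the Introduction.

For the heat equation with white noise, that is, $\beta=1$ and $\gamma=0$,
$$\Psi(p)=\frac{3\sqrt\pi}5\,\frac{\Gamma(p-\frac12)}{\Gamma(\frac{p+1}2)^2}\,\frac{(d+4-2p)^2}{(d+2)(d+6-4p)} .$$
Minimizing this function gives the following rounded values.

| $d$ | $p^*$ | $\min_F\mathcal R(F)$ | $\mathcal R(x^2)$ |
|---|---|---|---|
| 1 | 1.31 | 1.52 | $\infty$ |
| 2 | 1.41 | 1.44 | $\infty$ |
| 3 | 1.51 | 1.38 | 2.16 |

In every dimension $p^*>p_0=1$, so the optimal estimator involves only ordinary integrals of the data. For $d=1$ it needs no centering. For $d\ge3$, no choice of $F$ reaches the rate of the MLE without one.

**Example 4.2.** Let $d\ge3$ and $\Theta\subset(0,\infty)$, and consider
$$du+(-\Delta+\theta)u\,dt=\sum_k\mathsf h_k\,dw_k .$$
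Now $a=0$, $b=2/d$, $c=1/d$ and $\bar p=(d+2)/4$. After centering, $F_{p^*}$ attains the rate of the MLE for every $d\ge3$, whereas $x^2$ does so only for $d\ge7$.

Here the centering is needed even for consistency of the power TFEs. If $q(p)>0$, then (3.2) and Proposition 3.2(c) give
$$\widetilde\theta_N\to\theta-\frac{3\operatorname{Var}|\zeta|^p}{p\,\omega_p^2\,T}\qquad\text{in probability}.$$
For $p=2$ and $d\ge5$, the limit is $\theta-3/T$. This agrees with the bias formula of [CGH18]. The consistency statement in their Example 4.2 needs this correction, since their standing assumption $\nu_k\to\infty$ fails there.

## 5. Appendix

We fix a mode and drop its index. Write $u(t)=sX_{\mu t}$, where $X$ is the stationary solution of $dX=-X\,d\tau+\sqrt2\,dB$. Put
$$G(x):=F(sx),\qquad g:=G',\qquad h(x):=xg(x),\qquad\mathsf J(x):=J(sx)/s,$$
so that $\mathsf J'=h$. Then
$$M(t)=\sqrt2\int_0^{\mu t}g(X)\,dB,\qquad R(t)=\frac1\mu\int_0^{\mu t}h(X)\,d\tau .$$
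Let $G_n,g_n,h_n$ denote the coefficients in the orthonormal Hermite basis of $L^2(\phi)$.

*Proof of Lemma 3.1.* We have
$$\frac{v(s)}s=\int f^2(y)\phi(y/s)\,dy,\qquad s^4W(s)=\frac12\iint(J(x)-J(y))^2\phi(x/s)\phi(y/s)\,dx\,dy .$$
Both are Laplace transforms of nonzero positive measures in the variable $s^{-2}$. This proves the first assertion.

The inequalities between $m,v,W,\Phi$ follow from $h_n=\sqrt n\,g_{n-1}+\sqrt{n+1}\,g_{n+1}$ and
$$m=g_1=h_0,\qquad v=\sum g_n^2,\qquad\Phi=\sum\frac{g_n^2}{n+1},\qquad W=\sum\frac{h_n^2}{n+1}.$$
For the derivatives, differentiate the Gaussian density in $s$. This produces polynomial factors, and a polynomial times $\phi(x)$ is bounded by $C\phi(x/5)$. In the case of $\Phi$, first subtract a constant from $F$ so that $\mathbb EF^2(5s\zeta)=\Phi(5s)\le v(5s)$. ∎

*Proof of Proposition 3.2.* For a function $\varphi$, let
$$\mathcal K\varphi(x):=\frac1{\phi(x)}\int_x^\infty\big(\varphi(y)-\mathbb E\varphi(\zeta)\big)\phi(y)\,dy .$$
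If $|y|\ge|x|$ and $r\ge1$, then $\phi(y)/\phi(x)\le\phi(y/r)/\phi(x/r)$. Integrating over $(-\infty,x)$ instead when $x<0$, we obtain
$$|\mathcal K\varphi(x)|\le C_re^{x^2/(2r^2)}\,\mathbb E|\varphi(r\zeta)|.\tag{5.1}$$
The function $\chi(x):=\int_0^x\mathcal K\varphi$ has a locally absolutely continuous derivative, and $\chi''-x\chi'=\mathbb E\varphi(\zeta)-\varphi$. By Itô's formula,
$$\int_0^\tau\varphi(X)\,dr-\tau\,\mathbb E\varphi(\zeta)=\chi(X_0)-\chi(X_\tau)+\sqrt2\int_0^\tau\mathcal K\varphi(X)\,dB.\tag{5.2}$$
Taking $r=3$ in (5.1) and using the BDG inequality gives
$$\Big\|\int_0^\tau\varphi(X)\,dr-\tau\,\mathbb E\varphi(\zeta)\Big\|_4\le C(1+\sqrt\tau)\,\mathbb E|\varphi(3\zeta)|.\tag{5.3}$$

(a) Apply (5.3) to $g^2$, and recall that $\mu$ is bounded below. By BDG, it also follows that $\|M(t)\|_8\le C(\mu\hat v)^{1/2}$.

(b) Let $\psi:=\mathcal Kh$. Let $\mathsf J_0(x):=\mathsf J(x)-\mathbb E\mathsf J(5\zeta)-mx$, so that $\mathbb E\mathsf J_0^2(5\zeta)\le C\hat W$. Integration by parts gives $\psi=-\mathsf J_0+\mathcal K(x\mathsf J_0)$. By (5.1) with $r=5$,
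$$\mathbb E\psi^2(3\zeta)\le C\hat W.\tag{5.4}$$
By the Cauchy–Schwarz inequality, $|\int_0^x\psi|\le C|x|^{1/2}e^{x^2/36}\hat W^{1/2}$, and this bound lies in $L^8(\phi)$.

Now apply (5.2) to $h$, and bound the bracket of its martingale by applying (5.3) to $\psi^2$. This gives $\|R(t)-mt\|_8\le C(\hat W/\mu)^{1/2}$. Since $A-L=\int_0^TM(t)(R(t)-mt)\,dt$, both claims follow from Hölder's inequality.

(c) Expanding in Hermite polynomials, we find
$$\mathsf b(r,s):=\mathbb E\Big[h(X_r)\sqrt2\int_0^rg(X)\,dB\Big]=2\sum_{n\ge1}G_nh_n(1-e^{-nr})=2\,\mathbb E\big[(G(X_r)-G(X_0))h(X_r)\big].$$
By the martingale property,
$$\alpha=\mu^{-2}\int_0^{\mu T}(\mu T-r)\,\mathsf b(r,s)\,dr.\tag{5.5}$$
Also $\mathsf b(\infty,s)=2\operatorname{Cov}(G(\zeta),h(\zeta))=s\Phi'(s)$ and $|\mathsf b(r,s)-\mathsf b(\infty,s)|\le Ce^{-r}\hat v$. This proves the first bound.

For the second, let $\phi_s$ be the density of $s\zeta$, and put $x_r:=e^{-r}x+\sqrt{1-e^{-2r}}\,y$. Integrating by parts in $x$,
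$$\mathsf b(r,s)=-2\iint J(x)\,\partial_x\big[(F(x)-F(x_r))\phi_s(x)\big]\,\phi_s(y)\,dx\,dy .$$
Constants may be subtracted from $F$ and $J$, and $s$ appears only in the densities. As in the proof of Lemma 3.1, the Cauchy–Schwarz inequality gives $|\mathsf b|+|s\,\partial_s\mathsf b|\le C(\hat v\hat W)^{1/2}$, uniformly in $r$. It remains to differentiate (5.5), using $\partial_\theta\mu=\nu$ and $\partial_\theta s=-s\nu/(2\mu)$.

(d) If the claim fails, there is a sequence with $\mu\to\infty$, $\hat v\le Kv$, $\hat W\le KW$ and $\operatorname{Var}A/(vW)\to0$. By (b) and the formula for $\operatorname{Var}L$, the ratio $\mu m^2/W$ is bounded. Hence $\mathbb E\psi^2(\zeta)=\sum_{n\ge1}h_n^2/n$ eventually lies between $W/2$ and $2W$.

Consider the martingales
$$\frac{M(t)}{\sqrt{\mu v}},\qquad\sqrt{\frac2{\mu W}}\int_0^{\mu t}\psi(X)\,dB .$$
Apply (5.3) to $g^2$, $g\psi$ and $\psi^2$, using (5.4). Along a subsequence, the brackets converge in probability to deterministic linear functions of $t$. So the pair converges in law to a possibly correlated pair of Brownian motions $(B_1,B_2)$, both with positive variance. The boundary terms in (5.2) are negligible. Along a further subsequence, therefore,
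$$\frac A{\sqrt{vW}}\Rightarrow\int_0^TB_1(t)\big(\lambda t+B_2(t)\big)\,dt$$
for some real $\lambda$. The limit has a nonzero component in the second Wiener chaos, so it is not constant. This is a contradiction.

(e) Suppose that $A$ is constant, and let $t=T-\delta$. Then $\int_t^TMR\,dr$ is measurable with respect to the past at time $t$. It equals
$$\delta M(t)R(t)+R(t)\int_t^T(M(r)-M(t))\,dr+O_{L^1}(\delta^2).$$
The middle term has conditional mean zero, so it must be $O_{L^1}(\delta^2)$. On the other hand, $f(u(\cdot))$ is continuous in mean square, so
$$\int_t^T(M(r)-M(t))\,dr=\sigma f(u(t))\int_t^T(T-r)\,dw(r)+o_{L^2}(\delta^{3/2}).$$
Dividing by $\delta^{3/2}$ and letting $\delta\to0$, we conclude that $R(T)f(u(T))=0$ almost surely. This is impossible, because
$$\mathbb E\big[R(T)\,u(T)f(u(T))\big]=\int_0^T\sum_nh_n^2e^{-n\mu r}\,dr>0.\qquad∎$$
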